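\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bn}{\bm{\nu}}

\begin{document}

\title{Schur properties of convolutions\\ without symmetry or log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted sums of i.i.d.\ random variables are compared when their non-negative weights are ordered by majorization. Suppose that the right tail has a density $f$ and that $x^rf(x)$ is eventually non-increasing for some $r>2$. We show that the upper tail probabilities are then ordered beyond an explicit threshold, which depends on the weights only through their sum. Nothing else is assumed about the law, and the statement fails for $r=2$. If both tails satisfy this condition and the density satisfies the Cs\"org\H{o}--R\'ev\'esz condition, both tails are ordered beyond a constant number of mean absolute deviations from the mean. If the third moment is also finite, the excluded window shrinks to the order of the largest weight, and we find its asymptotically sharp endpoints when no weight dominates. The constants depend on the law but not on the number of summands.
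\end{abstract}

\noindent\textbf{Keywords}: majorization; Schur convexity; peakedness; heavy tails; Stein kernel; diversification.

\smallskip
\noindent\textbf{MSC 2020}: Primary 60E15; secondary 60G50, 62E20

\section{Introduction and Main Results}

Weighted sums of independent and identically distributed (i.i.d.) random variables serve as estimators, test statistics and aggregate losses. Spreading the weights more evenly preserves the mean of such a sum and lowers its variance. In applications one usually needs to know whether it also lowers the probability of exceeding a given level.

Proschan~\cite{proschan} proved that it does, at every level above the mean, when the summands have a symmetric log-concave density. For skewed laws this can fail near the mean, and the problem is to say how far out one must go. It was studied for gamma variables by Bock et al.~\cite{bock}, Diaconis and Perlman~\cite{dp} and Bakirov~\cite{bakirov}. Roosta-Khorasani and Sz\'ekely~\cite{rs} then gave, for every gamma law, a threshold that depends neither on the number of summands nor on the individual weights. They also pointed out that positive, non-symmetric variables lacked a general counterpart of Proschan's theorem. We supply such a counterpart. Dimension-free thresholds turn out to require no special structure, only a mild monotonicity of the far tail.

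Let $X,X_1,X_2,\ldots$ be i.i.d. For a non-zero vector $\bl\in[0,\infty)^n$, put
\[
S_{\bl}=\sum_{i=1}^n\lambda_iX_i,\qquad P(\bl;x)=\Pr(S_{\bl}\le x),\qquad s=\sum_{i=1}^n\lambda_i .
\]
We write $\bmu\prec\bl$ if the two vectors have the same sum and, for each $k$, the $k$ largest entries of $\bmu$ sum to no more than the $k$ largest entries of $\bl$; see~\cite{moa}. Zero entries are allowed in both vectors. Given $\bmu\prec\bl$, we ask for which $x$ the upper and lower tails are ordered, that is,
\begin{align}
P(\bmu;x)&\ge P(\bl;x), \tag{U}\label{U}\\
P(\bmu;x)&\le P(\bl;x). \tag{L}\label{L}
\end{align}
For the gamma law with shape $\alpha$ and rate $\beta$, Theorem~1 of~\cite{rs} gives \eqref{U} for $x>(\alpha+\frac12)s/\beta$ and, if $\alpha>1$, gives \eqref{L} for $x<(\alpha-1)s/\beta$.

Adapting a term of Henrion and Strugarek~\cite{hs}, we call a random variable, or a finite measure, \emph{$r$-decreasing beyond $x_0>0$} if it has a density $f$ on $(x_0,\infty)$ and $x^rf(x)$ is non-increasing there. The density may vanish. On $(-\infty,x_0]$ the law is arbitrary.

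\begin{theorem}\label{thm1}
Let $X$ be $r$-decreasing beyond $x_0$, with $r>2$. For every $n$ and all $\bmu\prec\bl$, inequality \eqref{U} holds for
\[
x\ \ge\ \Big(1+\frac{4r(r+7)}{(r-2)^2}\Big)\,x_0\,s .
\]
\end{theorem}

For $r=2$ there need be no such threshold, even if all moments are finite (Proposition~\ref{prop}).

When there are many comparable weights, the sum concentrates, and one would like the comparison to reach close to its mean. This requires some regularity in the body of the law. We call $X$ \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] Both $X$ and $-X$ are $r$-decreasing beyond some $x_0$, for some $r>2$.
\item[(R2)] The distribution function $F$ of $X$ has a density $f$ that is positive and locally absolutely continuous on an open interval $I$, vanishes outside $I$, and satisfies
\[
F(1-F)\,|f'|\le\gamma f^2\quad\text{a.e.\ on $I$, for some $\gamma<\infty$.}
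\]
\end{itemize}
Condition (R2) is the Cs\"org\H{o}--R\'ev\'esz condition from the theory of quantile processes~\cite{cr}. All log-concave densities are regular. So are the gamma, Weibull, beta, lognormal and inverse Gaussian laws with any parameters, and the Pareto, Student and Fisher laws with finite mean. A regular variable has a finite mean $m$, and we put
\[
\Delta(\bl)=\E|S_{\bl}-ms| .
\]

\begin{theorem}\label{thm2}
Let $X$ be regular. There is a constant $K$, depending only on the law of $X$, such that for every $n$ and all $\bmu\prec\bl$,
\[
\eqref{U}\text{ holds for }x\ge ms+K\Delta(\bl),\qquad
\eqref{L}\text{ holds for }x\le ms-K\Delta(\bl).
\]
\end{theorem}

With a third moment, the excluded window shrinks from the scale of the whole sum to that of a single summand.

\begin{theorem}\label{thm3}
Let $X$ be regular with $\E|X|^3<\infty$, and put $\kappa=\E(X-m)^3/\Var X$.
\begin{itemize}
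\item[(i)] There is a constant $C$, depending only on the law of $X$, such that for every $n$ and all $\bmu\prec\bl$,
\[
\eqref{U}\text{ holds for }x\ge ms+C\|\bl\|_\infty,\qquad
\eqref{L}\text{ holds for }x\le ms-C\|\bl\|_\infty .
\]
\item[(ii)] Suppose $\kappa\ge0$. For every $\varepsilon>0$ there is $D$, depending only on $\varepsilon$ and the law, such that if $\bmu\prec\bl$ and $\|\bmu\|_2\ge D\|\bl\|_\infty$, then
\begin{align*}
&\eqref{U}\text{ holds for }x\ge ms+(\kappa+\varepsilon)\|\bl\|_\infty,\\
&\eqref{L}\text{ holds for }x\le ms-(\kappa/2+\varepsilon)\|\bl\|_\infty .
\end{align*}
Neither $\kappa$ nor $\kappa/2$ can be replaced by a smaller number.
\end{itemize}
\end{theorem}

The case $\kappa<0$ follows by considering $-X$. Thus, for regular laws with a third moment, Proschan's conclusion holds outside an interval whose length is a constant times the largest weight. For non-negative variables with finite variance, the third moment is also necessary for this (Proposition~\ref{prop}).

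Section~\ref{sec:ex} contains three applications. Section~\ref{sec:disc} compares the theorems with earlier work, examines their hypotheses and records some extensions. The proofs are in the Appendix.

\section{Examples}\label{sec:ex}

\subsection{Sample Size in Signal Detection}

A detector averages $N$ i.i.d.\ noise magnitudes and raises an alarm when the average $\bar X_N$ exceeds $x$. For Laplace noise, it is shown in~\cite{rs} that the false alarm probability decreases with $N$ if $x$ is large enough. Since
\[
\Big(\frac1{N+1},\ldots,\frac1{N+1}\Big)\prec\Big(\frac1N,\ldots,\frac1N,0\Big),
\]
Theorem~\ref{thm1} gives the same conclusion whenever the magnitude is $r$-decreasing for some $r>2$. This includes impulsive noise with infinite variance.

If the magnitude is regular, every level $x>m$ can be treated. By Theorem~\ref{thm2}, $\Pr(\bar X_N>x)$ is non-increasing from the first $N$ with $K\E|\bar X_N-m|\le x-m$. With a third moment, Theorem~\ref{thm3} gives
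\[
\Pr(\bar X_{N+1}>x)\le\Pr(\bar X_N>x)\qquad\text{for all }N\ge \frac{C}{x-m}.
\]
For $x$ near $m$, monotonicity therefore begins long before the probability becomes small, which takes $N$ of order $(x-m)^{-2}$.

\subsection{Matrix Trace Estimation}

The Gaussian trace estimator with $N$ probes, applied to a positive semi-definite matrix with spectrum $\bl$, has the law of $S_{\bl}$ with $X\sim Gamma(N/2,N/2)$. Here $m=1$ and $\kappa=4/N$. By~\cite{rs}, majorization of spectra orders the probabilities of overestimation at relative errors above $1/N$, and of underestimation at relative errors above $2/N$.

Hallman~\cite{hallman} asked how these bounds improve with the effective rank $r_{\rm eff}=s/\|\bl\|_\infty$. His Conjecture~1 would give $2/(Nr_{\rm eff})$ on both sides. Theorem~\ref{thm3}(i) proves a bound $C_N/r_{\rm eff}$ on both sides, for each $N\ge1$. Part~(ii) shows that the asymptotically sharp constants are $2/N$ for the lower tail and $4/N$ for the upper tail. So the conjectured order in $r_{\rm eff}$ is correct, but the conjectured upper constant is too small.

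\subsection{Diversification of Heavy-Tailed Losses}

Let $\mathrm{VaR}_p(\bl)=\inf\{x:P(\bl;x)\ge p\}$. For regularly varying losses with tail index above one, this quantile is subadditive far enough in the tail~\cite{dan}. That statement is asymptotic and concerns a fixed number of losses. For i.i.d.\ regular losses, a single confidence level makes diversification beneficial for all portfolios.

\begin{corollary}\label{cor:var}
Let $X\ge0$ be regular and unbounded. There is $p_0<1$, depending only on the law of $X$, such that $\mathrm{VaR}_p(\bmu)\le\mathrm{VaR}_p(\bl)$ for all $p\in(p_0,1)$, all $n$ and all $\bmu\prec\bl$.
\end{corollary}

This covers lognormal losses and all Pareto losses with finite mean. For Pareto losses with infinite mean, Chen et al.~\cite{chen} proved the reverse inequality at every level.

\section{Discussions and Further Extensions}\label{sec:disc}

Our results relate to earlier work as follows.
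\begin{itemize}
\item Proschan's theorem, and its extension to heavy tails by Ibragimov~\cite{ibr}, exclude no window at all. They require symmetry and a global assumption on the form of the law. Theorem~\ref{thm1} restricts only the far right tail.
\item Yu~\cite{yu11} compares weighted sums for general classes of positive variables, but under majorization of logarithms or powers of the weights. The two sums then have different means in general, and one dominates the other at every $x$.
\item For gamma variables, Theorem~\ref{thm1} with $r=3$ gives a threshold of order $(\alpha+1)s/\beta$. This is the order in~\cite{rs}, with a much larger constant. We have not computed the constants in Theorems~\ref{thm2} and~\ref{thm3}(i).
\item For each gamma law, Theorem~\ref{thm3} improves both bounds of~\cite{rs} once $s/\|\bl\|_\infty$ is large. It also treats the lower tail for $\alpha\le1$ and $n\ge3$. That case is not covered in~\cite{rs}, and the bound of~\cite{bock} for it vanishes with the smallest weight.
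\end{itemize}

We next examine the hypotheses. Call $x_*$ a \emph{uniform threshold} if \eqref{U} holds for all $n$, all $\bmu\prec\bl$ and all $x\ge x_*s$.

\begin{proposition}\label{prop}
\begin{itemize}
\item[(i)] If $X\ge0$ and $\E X=\infty$, there is no uniform threshold.
\item[(ii)] If $0<\Var X<\infty$ and $x_*$ is a uniform threshold, then $X$ has a non-increasing density on $(x_*,\infty)$.
\item[(iii)] There is a variable $X\ge1$ that is $2$-decreasing beyond $1$, has all moments finite, and has no uniform threshold.
\item[(iv)] If $X\ge0$, $\E X^2<\infty$ and $\E X^3=\infty$, the conclusion of Theorem~\ref{thm3}(i) fails for every $C$.
\end{itemize}
\end{proposition}

For a class containing the gamma, Weibull, beta, lognormal, Pareto and Fisher laws, this gives a complete answer.

\begin{corollary}\label{cor:iff}
Let $X>0$, and suppose that $\log X$ has a log-concave density. A uniform threshold exists if and only if $\E X<\infty$.
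\end{corollary}

Three extensions need no new argument.
\begin{itemize}
\item Theorem~\ref{thm1} holds for exchangeable vectors in which the conditional law of each coordinate, given the others, is almost surely $r$-decreasing beyond $x_0$. Its proof integrates by parts in one coordinate at a time.
\item Theorems~\ref{thm2} and~\ref{thm3}(i) hold for weights of either sign, and we prove them in that form. They therefore apply to indefinite Gaussian quadratic forms.
\item If $X\ge0$, the statements about \eqref{U} in Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3}(i) hold under weak majorization $\bmu\prec_w\bl$ of non-negative vectors. Indeed, $\bmu\le\bmu'\prec\bl$ for some $\bmu'$~\cite[5.A.9]{moa}. The example $\bmu=\bl/2$ shows that \eqref{L} has no such extension, contrary to the second part of~\cite[Corollary~2]{rs}.
\end{itemize}

Finally, our theorems confine the crossings of $P(\bmu;\cdot)$ and $P(\bl;\cdot)$ to a window but do not count them. For gamma variables, Yu~\cite{yu17} proved the unique crossing conjecture of~\cite{dp} for $\alpha\ge1$ and disproved it for $\alpha<1$. The dividing line is exactly log-concavity. We do not know whether the crossing is unique for every log-concave law.

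\appendix
\section{Proofs}

As in~\cite{rs}, we change two weights at a time and reduce the problem to the monotonicity of an auxiliary density. For gamma variables that density is again a gamma convolution. In general it has no usable form, and we determine the sign of its derivative by integrating by parts along a vector field. This device is familiar from Malliavin calculus (see, e.g.,~\cite{nv}), and one of our fields is a Stein kernel~\cite{stein}. The main task is to choose fields for which the resulting integrand has the correct sign at every point.

A \emph{test function on} $(\xi,\infty)$ is a smooth function $\chi\ge0$ with compact support in that interval. We assume $n\ge2$ and write
\[
A=X_1-X_2,\qquad J_L=\one\{|X_1|\le L,\ |X_2|\le L\},\qquad 0<L\le\infty .
\]

\begin{lemma}\label{lem:red}
Let $\bmu\prec\bl$ be real vectors, and let $\mathcal V$ be the set of all $\bn\prec\bl$ with $\sum_{i\ge3}\nu_i^2\ge\|\bmu\|_2^2-2\|\bl\|_\infty^2$. Suppose that
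\begin{equation}\label{key}
\E\big[J_LA^2\chi'(S_{\bn})\big]\ge0
\end{equation}
for all $\bn\in\mathcal V$ and all test functions $\chi$ on $(\xi,\infty)$, either for every finite $L$, or for $L=\infty$ with $\E X^2<\infty$. Then \eqref{U} holds for $x\ge\xi$.
\end{lemma}

\begin{proof}
The vectors $\bmu$ and $\bl$ are joined by a finite chain, increasing in majorization, whose consecutive members differ in two coordinates~\cite[2.B.1]{moa}. After a permutation, two consecutive members are $\bn(\theta_0)$ and $\bn(\theta_1)$, where $|\theta_0|\le\theta_1$ and
\[
\bn(\theta)=(c+\theta,\ c-\theta,\ \nu_3,\ldots,\nu_n).
\]
The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are Schur convex, so $\bn(\theta)\in\mathcal V$ for $|\theta|\le\theta_1$.

Let $\Phi(y)=\int_{-\infty}^y\chi$ and $G(\theta)=\E[J_L\Phi(S_{\bn(\theta)})]$. Exchanging $X_1$ and $X_2$ shows that $G$ is even, and $G''(\theta)$ is the left side of \eqref{key}. Hence $G(\theta_0)\le G(\theta_1)$. Let $L\to\infty$. Then take $\chi$ to be a probability density supported in $(x,x+1/k)$ and let $k\to\infty$. This gives $\Pr(S_{\bn(\theta_0)}>x)\le\Pr(S_{\bn(\theta_1)}>x)$.
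\end{proof}

Let $\rho$ be a finite measure on $\R$ that is absolutely continuous on the set $\{\varphi\ne0\}$. We call the pair $(\varphi,\psi)$ \emph{admissible} for $\rho$ if
\[
-\int\varphi h'\,d\rho\le\int\psi h\,d\rho
\]
for every Lipschitz $h\ge0$ with compact support. If $\rho$ has compact support, the restriction on the support of $h$ can be dropped. Sums of admissible pairs are admissible.

Given admissible pairs $(\varphi_i,\psi_i)$ for the factors of a product measure, put $\D=\sum_i\varphi_i(x_i)\partial_i$. If $H\ge0$ is an allowed function in each variable separately, Fubini's theorem gives
\begin{equation}\label{ibp}
-\int\D H\le\int H\sum_i\psi_i ,
\end{equation}
provided that each $\varphi_i\partial_iH$ and each $\psi_iH$ is integrable.

\begin{lemma}\label{lem:adm}
Let $\rho$ be $r$-decreasing beyond $x_0$, with $r\ge0$. If $\varphi\ge0$ is $C^1$ and vanishes on $(-\infty,x_0]$, then $(\varphi,\ \varphi'-r\varphi/x)$ is admissible for $\rho$.
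\end{lemma}

\begin{proof}
Put $k=x^{-r}\varphi h$ on $[x_0,\infty)$. The required inequality is $\int_{x_0}^\infty k'(x)\,x^rf(x)\,dx\ge0$. The function $x^rf(x)$ is a superposition of indicators of intervals $(x_0,y)$ with $y\le\infty$, and $\int_{x_0}^yk'=k(y)\ge0$.
\end{proof}

We shall use the following family of fields. Write $b=r-2$, and for $a\ge0$ and $\eta>0$ put
\begin{equation}\label{field}
v=(x-x_0)_+,\qquad p=\frac{av}{av+\eta},\qquad\varphi=vp,\qquad\psi=\varphi'-\frac{r\varphi}{x}.
\end{equation}
Then
\begin{equation}\label{fieldprop}
\varphi'=p(2-p),\qquad av(1-p)=\eta p,\qquad\psi\le-p(b+p)+\frac{rx_0a}{\eta}.
\end{equation}
The inequality follows from $\varphi/x=p-x_0p/x$ and $p/x\le a/\eta$, for $x>x_0$.

\begin{lemma}\label{lem:basic}
Let $(\varphi_i,\psi_i)$ be admissible for the compactly supported factors of a product measure, with $\varphi_i\in C^1$, $\psi_i$ continuous and $\varphi_1=\varphi_2$. Put $S=\sum\nu_ix_i$, $A=x_1-x_2$ and $\Gamma=\sum\nu_i\varphi_i(x_i)$. Let $\chi$ be a test function such that $\Gamma>0$ whenever $S\in\operatorname{supp}\chi$. Then
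\[
-\int A^2\chi'(S)\le\int A^2\chi(S)\frac{B}{\Gamma},\qquad
B=\sum_i\psi_i+2d-\frac1\Gamma\sum_i\nu_i\varphi_i\varphi_i',
\]
where $d$ is the average of $\varphi_1'$ between $x_1$ and $x_2$.
\end{lemma}

\begin{proof}
Apply \eqref{ibp} to $H=A^2\chi(S)/\Gamma$, using $\D S=\Gamma$, $\D A=dA$ and $\D\Gamma=\sum\nu_i\varphi_i\varphi_i'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

We may take $s=1$. Conditioning $X$ on $|X|\le L$ preserves the hypothesis, and the conditioned laws converge in total variation. So we may also assume that $X$ is bounded. We verify \eqref{key} with $L=\infty$.

Let $\bn\prec\bl$, where by symmetry $\nu_1\ge\nu_2$. Put $a_2=\nu_1$, and $a_i=\nu_i$ for $i\ne2$. Then $a_i\ge\nu_i$ and $\sum a_i\le2$. In coordinate $i$, use the field \eqref{field} with $a=a_i$ and
\[
\eta=\frac{4r(r+7)x_0}{9b}.
\]
Note that $\varphi_1=\varphi_2$. Let $W=\sum\nu_iv_i$. When $S_{\bn}$ exceeds the threshold in the theorem,
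\begin{equation}\label{W}
W\ge S_{\bn}-x_0\ge9\eta/b ,
\end{equation}
and in particular $\Gamma>0$. By Lemma~\ref{lem:basic}, it suffices to show that \eqref{W} implies $B\le0$.

Introduce the probability weights $\omega_i=\nu_i\varphi_i/\Gamma$, and put
\[
N=\sum_ip_i,\qquad p=\max_ip_i,\qquad R=\sum_i\omega_i(1-p_i).
\]
By \eqref{fieldprop}, $d\le p(2-p)$ and $\sum\omega_i\varphi_i'=1-\sum\omega_i(1-p_i)^2\ge1-R$. Therefore
\begin{align*}
B&\le-bN-p^2+2p(2-p)-1+R+\frac{2rx_0}{\eta}\\
&=-bN+(3p-1)(1-p)+R+\frac{2rx_0}{\eta}.
\end{align*}
Since $1-p\le R\le1$ and $(3p-1)(1-p)\le\frac13$, we obtain
\begin{equation}\label{B1}
B\le-bN+\min\Big(\frac43,\,3R\Big)+\frac{2rx_0}{\eta}.
\end{equation}

We claim that the minimum is at most $bN/2$. This is clear if $bN\ge8/3$, so suppose $bN<8/3$. From $\nu_iv_i(1-p_i)\le\eta p_i$ we get both $W-\Gamma\le\eta N$ and $R\Gamma\le\eta N$. The first inequality and \eqref{W} give $\Gamma\ge6\eta/b$. The second then gives $3R\le bN/2$, as claimed.

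Finally, $p_i\ge\nu_iv_i/(W+\eta)$, so $N\ge W/(W+\eta)\ge9/(r+7)$. Hence \eqref{B1} yields
\[
B\le-\frac{9b}{2(r+7)}+\frac{2rx_0}{\eta}=0 .
\]
Lemma~\ref{lem:red} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm2}}

The weights may now have either sign. For $r'<r$, the ratio $(x-m)^{r'}/x^r$ is eventually decreasing. Thus regularity is preserved by translation, and we assume $m=0$. The letter $C$ denotes constants that depend only on the law of $X$.

We shall find $K$ such that
\begin{equation}\label{goal}
\text{\eqref{key} holds for all $\bn$, all $L<\infty$ and all test functions on $(K\Delta(\bn),\infty)$.}
\end{equation}
Since $\Delta$ is convex and symmetric, $\Delta(\bn)\le\Delta(\bl)$ for $\bn\prec\bl$. Lemma~\ref{lem:red} then gives \eqref{U}, and the same argument for $-X$ gives \eqref{L}.

The case $\bn=0$ is trivial, so we scale to $\Delta(\bn)=1$. Put $t_i=\nu_iX_i$ and $q(t)=\min(t^2,|t|)$.

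\paragraph{Step 1: consequences of the normalization.}
We have
\begin{equation}\label{norm}
|\nu_i|\le\nu_*:=\frac1{\E|X|},\qquad\sum_i\E q(t_i)\le12,\qquad\sum_i\nu_i^2\le C .
\end{equation}
The first bound is Jensen's inequality. The second is of a standard type~\cite{klass}, and we include a proof. Let $V=(\sum t_i^2)^{1/2}$, and let $V_i$ be the same expression with $t_i$ omitted. Symmetrization and Khintchine's inequality give $\E V\le2\sqrt2<3$. By independence and Jensen's inequality,
\[
3\ge\E V\ge\sum_i\E\frac{t_i^2}{|t_i|+V_i}\ge\sum_i\E\frac{t_i^2}{|t_i|+3}\ge\frac14\sum_i\E q(t_i).
\]
The third bound follows from the second, since $q(\nu_iX)\ge(\nu_i/\nu_*)^2q(\nu_*X)$.

\paragraph{Step 2: the first two coordinates.}
Let $Z=t_1+t_2$, and define the compactly supported measure
\[
\rho_0(\,\cdot\,)=\E\big[J_LA^2\one\{Z\in\cdot\,\}\big].
\]
We claim that $\rho_0$ is $\delta$-decreasing beyond $z_0$, where $\delta=b/2$ and $z_0$ depends only on the law of $X$.

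Let $a=\max(|\nu_1|,|\nu_2|)$. If $a=0$ the claim is trivial. Otherwise, take the field \eqref{field} with $\eta=8rx_0\nu_*/b$ on $[0,\infty)$, and extend it to an odd function $\varphi$. Extend $v$, $p$ and $\psi$ evenly. By Lemma~\ref{lem:adm} and its mirror image, $(\varphi,\psi)$ is admissible for the law of $X$ restricted to $[-L,L]$, and \eqref{fieldprop} still holds.

We apply Lemma~\ref{lem:basic} in two variables. Let $p=\max(p_1,p_2)$. From $ax_0\le\eta$, \eqref{fieldprop} and $Z\le2a\max(|X_1|,|X_2|)$, we get for $Z>0$
\[
|\Gamma-Z|\le4\eta,\qquad
\Big|\Gamma-\sum_{i=1}^2\nu_i\varphi(X_i)\varphi'(X_i)\Big|\le2\eta,\qquad
1-p\le\frac{2\eta}{Z}.
\]
Also $d\le1$ and $2rx_0a/\eta\le b/4$. Thus, for $Z\ge8\eta$,
\[
B\le-p(b+p)+\frac b4+2-1+\frac{2\eta}{\Gamma}\le-\frac{3b}4+\frac CZ .
\]
Hence there is $z_0\ge8\eta$, independent of $\bn$ and $L$, such that $B/\Gamma\le-\delta/Z$ for $Z>z_0$. So
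\[
\int\chi'(z)\,d\rho_0\ge\delta\int\frac{\chi(z)}{z}\,d\rho_0
\]
for all test functions on $(z_0,\infty)$. Substituting $\chi=z^\delta k$ shows that $z^\delta\rho_0$ has a non-positive distributional derivative there. This proves the claim.

\paragraph{Step 3: fields for the other coordinates.}
Fix, in this order,
\[
c=1/\delta,\qquad M\text{ with }Mb\ge2+\sqrt{cM},\qquad y_0=\max(1,\nu_*x_0),\qquad u_*=(2+Mr)y_0 .
\]
Let $0<|\nu|\le\nu_*$, and write $w=(t-y_0)_+$. We construct an admissible pair $(\varphi,\psi)$ for the law of $\nu X$, with $\varphi=\tau+Mw^2$ and $\tau\ge0$ Lipschitz. It satisfies, almost everywhere for that law,
\begin{gather}
0<\tau(t)\le C\big(\nu^2+q(t)\big),\qquad|\tau'(t)|\le C,\qquad|\psi(t)|\le C(1+|t|),\label{tau}\\
\psi(t)\le u_*\E q(\nu X)-t-q(t)/e-\sqrt{cM}\,w .\label{psi}
\end{gather}
Replacing $X$ by $-X$ if necessary, we take $\nu>0$.

Define the bounded non-decreasing function
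\[
u(t)=e^t-1\quad(t\le1),\qquad u(t)=u_*\quad(t>1),
\]
and let $\bar u=\E u(\nu X)$. For all $t$, we have $|u(t)|\le u_*\min(1,|t|)$ and $|u(t)-t|\le u_*q(t)$. For $t\le1$, we also have $u(t)\ge t+q(t)/e$. Since $\E X=0$, it follows that $\bar u\le u_*\E q(\nu X)$. For $x\in I$, put
\[
\Lambda(x)=\E\big[(u(\nu X)-\bar u)\one\{X>x\}\big],\qquad\tau(\nu x)=\frac{\nu\Lambda(x)}{f(x)} .
\]
The function $\Lambda$ is the covariance of two non-constant, non-decreasing functions of $X$. Hence $0<\Lambda\le(u_*+1)F(1-F)$. Therefore
\[
\tau'(\nu x)=\bar u-u(\nu x)-\frac{\Lambda(x)f'(x)}{f(x)^2}
\]
is at most $(u_*+1)(1+\gamma)$ in absolute value, by (R2). We extend $\tau$ by constants beyond any finite endpoint of $\nu I$. Since $\Lambda$ tends to $0$ at both ends of $I$, integration by parts shows that $(\tau,\bar u-u)$ is admissible.

To bound $\tau$, let $x\in I$ and $x\ge0$. By (R2), the derivative of $(1-F)/f$ at $x$ is at most $\gamma/F(0)$. So $(1-F)/f\le C(1+x)$. For $x\ge x_0$, condition (R1) makes the law of $X$ given $X>x$ stochastically smaller than the Pareto law on $(x,\infty)$ with index $r-1$. Hence
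\begin{equation}\label{excess}
\E[X\mid X>x]\le\frac{r-1}{r-2}\max(x,x_0).
\end{equation}
As $|u(\nu X)-\bar u|\le C\min(1,\nu(1+|X|))$, we get
\[
\Lambda(x)\le C\,(1-F(x))\min\big(1,\nu(1+x)\big).
\]
Thus $\tau(t)\le Cq(\nu+|t|)\le C(\nu^2+q(t))$ for $t\ge0$. For $t<0$, the same argument applies to the formula $\Lambda(x)=\E[(\bar u-u(\nu X))\one\{X\le x\}]$.

The variable $\nu X$ is $r$-decreasing beyond $y_0$. By Lemma~\ref{lem:adm}, the field $\varphi=\tau+Mw^2$ is therefore admissible with
\[
\psi=\bar u-u+M\big(2w-rw^2/t\big).
\]
This completes \eqref{tau}. For $t\le1$ we have $w=0$, and \eqref{psi} follows from the properties of $u$. For $t>1$, we use $2w-rw^2/t\le-bw+ry_0$ and $t+q(t)/e\le2w+2y_0$ to get
\[
\psi+t+q(t)/e+\sqrt{cM}\,w\le\bar u-u_*+(2+Mr)y_0+(2+\sqrt{cM}-Mb)w\le\bar u .
\]
So \eqref{psi} holds for all $t$.

\paragraph{Step 4: combining the fields.}
Discard the indices $i\ge3$ with $\nu_i=0$; the sums below run over the remaining $i\ge3$. The left side of \eqref{key} equals $\int\chi'(S)$, where $S=z+\sum t_i$ and the measure is the product of $\rho_0$ and the laws of the $t_i$.

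For $t_i$ we use the pair of Step~3. For $z$ we use $\varphi_0=cv^2$, where $v=(z-z_0)_+$. By Step~2 and Lemma~\ref{lem:adm}, it is admissible with
\[
\psi_0=2cv-v^2/z\le2cv-v+z_0 .
\]
Fix $\zeta\in(0,1)$ and put
\[
G=\zeta+\sum\varphi_i(t_i),\qquad\Gamma=cv^2+G,\qquad H=\chi(S)/\Gamma .
\]
The function $H$ is Lipschitz and compactly supported in each variable separately. The terms $\varphi_i\partial_iH$ and $\psi_iH$ are bounded by a multiple of $(1+|t_i|)/\zeta$, and similarly for $z$, so they are integrable. As $\D S=\Gamma-\zeta$, inequality \eqref{ibp} gives
\begin{equation}\label{final}
-\int\chi'(S)\,\frac{\Gamma-\zeta}{\Gamma}\le\int HB,\qquad
B=\psi_0+\sum\psi_i-\frac{\D\Gamma}{\Gamma}.
\end{equation}

Write $Q=\sum q(t_i)$ and $W=\sum w_i$. Since $\varphi_i'\ge-C$, we have $\D\Gamma\ge2c^2v^3-CG$. Together with \eqref{norm} and \eqref{psi}, this gives
\[
B\le C-v-\sum t_i-\frac Qe-\sqrt{cM}\,W+\Big(2cv-\frac{2c^2v^3}{\Gamma}\Big).
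\]
By \eqref{norm} and \eqref{tau}, $G\le C(1+Q)+MW^2$. The last bracket is therefore
\[
\frac{2cvG}{cv^2+G}\le\sqrt{cG}\le C\sqrt{1+Q}+\sqrt{cM}\,W .
\]
Now $C\sqrt{1+Q}-Q/e$ is bounded above, and $v\ge z-z_0$. Consequently
\[
B\le K-S
\]
for a constant $K\ge z_0$ that depends only on the law of $X$.

For a test function on $(K,\infty)$, the right side of \eqref{final} is thus non-positive. Moreover, $\Gamma-\zeta>0$ almost everywhere on $\{S>K\}$: either some $\tau_i>0$ is present, or $z=S>z_0$. Letting $\zeta\to0$ proves \eqref{goal}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm3}}

Normalize so that $m=0$, $\Var X=1$ and $\|\bl\|_\infty=1$. Then $\kappa=\E X^3$. For a real vector $\bn$ with $\|\bn\|_\infty\le1$, put $\sigma^2=\sum_{i\ge3}\nu_i^2$. When $\sigma>0$, also put
\[
\vartheta=\frac1{\sigma^2}\sum_{i\ge3}\nu_i^3,\qquad
x_{\bn}=\frac\kappa2(\nu_1+\nu_2-\vartheta),
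\]
and let $g$ be the density of the probability measure $\frac12\E[A^2\one\{S_{\bn}\in\cdot\,\}]$. Letting $L\to\infty$ in \eqref{goal} shows that
\begin{equation}\label{outer}
\E[A^2\chi'(S_{\bn})]\ge0\quad\text{for all test functions on }\big(K\sqrt{\sigma^2+2},\,\infty\big).
\end{equation}
That is, $g$ is non-increasing on this half-line. It remains to treat the central range when $\sigma$ is large, which we do by an Edgeworth expansion of $g'$.

We first bound the characteristic function $\hat f$ of $X$. By (R2),
\[
|(\log f)'|\le\gamma\Big(\log\frac{F}{1-F}\Big)'.
\]
So, for $y<1/2$, between the quantiles of orders $y$ and $1-y$ we have $f\le Cy^{-\gamma}$ and $\int|f'|\le Cy^{-\gamma-1}$. Integration by parts on that interval gives
\[
|\hat f(t)|\le2y+Cy^{-\gamma-1}/|t| .
\]
Thus $\hat f(t)=O(|t|^{-1/(\gamma+2)})$. Also $|\hat f(t)|\le1-t^2/4$ near $0$, and $|\hat f(t)|<1$ for $t\ne0$. Hence $|\hat f(t)|\le(1+t^2)^{-c_0}$ on $\R$, for some $c_0>0$. Since $1+\nu^2t^2\ge(1+t^2)^{\nu^2}$ for $|\nu|\le1$,
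\begin{equation}\label{cf}
\prod_{i\ge3}|\hat f(\nu_it)|\le(1+t^2)^{-c_0\sigma^2}.
\end{equation}
In particular, for large $\sigma$, both $g$ and the density of $\sum_{i\ge3}\nu_iX_i$ have bounded continuous derivatives.

The characteristic function $\hat g$ is the product of $\prod_{i\ge3}\hat f(\nu_it)$ and
\[
\tfrac12\E\big[A^2e^{it(\nu_1X_1+\nu_2X_2)}\big]=1+\tfrac\kappa2(\nu_1+\nu_2)\,it+o(t)\qquad(t\to0).
\]
Here we used $\E A^2X_1=\E A^2X_2=\kappa$, and the remainder is uniform in $\nu_1,\nu_2$. Also $\log\hat f(t)=-t^2/2+\kappa(it)^3/6+o(|t|^3)$. So, for fixed $t$ and uniformly in $\bn$ as $\sigma\to\infty$,
\[
\sigma\big(\hat g(t/\sigma)-e^{-t^2/2}\big)
-e^{-t^2/2}\Big(\frac\kappa2(\nu_1+\nu_2)\,it+\frac{\kappa\vartheta}6(it)^3\Big)\longrightarrow0 .
\]
This expression also tends to $0$ in $L^1(|t|\,dt)$. Indeed, for a small fixed $c_1$, the same expansions bound it by $C(|t|+|t|^3)e^{-t^2/4}$ on $|t|\le c_1\sigma$. The contribution of $|t|>c_1\sigma$ tends to $0$ by \eqref{cf}.

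Let $f_0$ be the standard normal density. Fourier inversion gives, uniformly in $z$ and $\bn$,
\[
\sigma^3g'(\sigma z)=\sigma f_0'(z)-\frac\kappa2(\nu_1+\nu_2)f_0''(z)-\frac{\kappa\vartheta}6f_0''''(z)+o(1).
\]
Recall that $f_0''=(z^2-1)f_0$ and $f_0''''=(z^4-6z^2+3)f_0$. Uniformly for $|x|\le2K\sigma$, we obtain
\begin{equation}\label{edge}
\frac{\sigma^3g'(x)}{f_0(x/\sigma)}=x_{\bn}-x+o(1+|x|).
\end{equation}
Since $|x_{\bn}|\le3|\kappa|/2$, relations \eqref{outer} and \eqref{edge} together show the following. For each $\varepsilon>0$ there is $\sigma_\varepsilon\ge1$ such that
\begin{equation}\label{mono}
\sigma\ge\sigma_\varepsilon\quad\Longrightarrow\quad g\text{ is non-increasing on }[x_{\bn}+\varepsilon,\infty).
\end{equation}

For (i), use \eqref{mono} with $\varepsilon=1$ if $\sigma\ge\sigma_1$, and use \eqref{outer} otherwise. Lemma~\ref{lem:red} gives \eqref{U} for
\[
x\ge\max\Big(\tfrac32|\kappa|+1,\ K\sqrt{\sigma_1^2+2}\Big).
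\]
The same argument for $-X$ gives \eqref{L}.

For (ii), choose $D$ with $D^2\ge\sigma_\varepsilon^2+2$, where $\sigma_\varepsilon$ serves for both $X$ and $-X$. Every $\bn\in\mathcal V$ then has $\sigma\ge\sigma_\varepsilon$. Its entries lie in $[0,1]$, so $-\kappa/2\le x_{\bn}\le\kappa$. Both inequalities now follow from \eqref{mono} and Lemma~\ref{lem:red}, applied to $X$ and to $-X$.

It remains to prove sharpness. For large $\sigma$, the function $\theta\mapsto P(\bn(\theta);x)$ is even, and its second derivative is $2g'(x)$, with $g$ taken at $\bn(\theta)$. For small $y>0$, consider
\[
\bl=(1,\ 1-2y,\ y,\ldots,y),\qquad\bmu=(1-y,\ 1-y,\ y,\ldots,y).
\]
On the segment joining these vectors, $x_{\bn}=\kappa(1-3y/2)$. Given $x<\kappa$, choose $y$ so that $x<x_{\bn}$, and let $n\to\infty$. By \eqref{edge}, eventually $g'(x)>0$ along the whole segment. So \eqref{U} fails at $x$, while $\|\bmu\|_2\to\infty$. Likewise,
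\[
\bl=(2y,\ 0,\ 1,\ldots,1),\qquad\bmu=(y,\ y,\ 1,\ldots,1)
\]
give $x_{\bn}=\kappa(y-1/2)$. So \eqref{L} fails at any given $x>-\kappa/2$, for $y$ small and $n$ large. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:var}}

It suffices to show that
\[
c_*:=\inf_{n,\bl}\Pr\big(S_{\bl}>ms+K\Delta(\bl)\big)>0 .
\]
Indeed, for $p>1-c_*$, Theorem~\ref{thm2} then gives \eqref{U} at $x=\mathrm{VaR}_p(\bl)$, and the corollary follows.

Normalize to $\Delta(\bl)=1$, and put $t_i=\lambda_i(X_i-m)$ and $T=\sum t_i$. Suppose that $\Pr(T>K)\to0$ along a sequence of weight vectors. Fix $y\ge\max(K+2,y_0)$, with $y_0$ as in Step~3 above, and put $\Pi=\sum\Pr(t_i>y)$.

Let $N$ count the indices $i$ with $t_i>y$ and $T-t_i\ge-2$. Since $\E|T-t_i|\le1$, we have $\E N\ge\Pi/2$. Also $\E N^2\le\Pi+\Pi^2$. Hence
\[
\Pr(T>K)\ge\Pr(N>0)\ge\frac{\Pi}{4(1+\Pi)} .
\]
So $\Pi\to0$. As $X$ is unbounded, this forces $\max_i\lambda_i\to0$.

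The sums $T$ are tight, so along a subsequence they converge to an infinitely divisible law on $(-\infty,K]$. Being bounded above, this law has no Gaussian part and no positive jumps~\cite[Theorem~24.7]{sato}. It has no negative jumps either, because $t_i\ge-m\lambda_i$. It is therefore degenerate. By the degenerate convergence criterion~\cite{loeve}, the truncated variances satisfy $\sum\Var(t_i\one\{|t_i|\le y\})\to0$. Eventually $t_i\ge-y$ for all $i$, and then \eqref{excess} gives
\[
1=\E|T|\le\Big(\sum_i\Var\big(t_i\one\{|t_i|\le y\}\big)\Big)^{1/2}+Cy\,\Pi\longrightarrow0 ,
\]
a contradiction. \hfill$\blacksquare$

\subsection{Proofs of Proposition~\ref{prop} and Corollary~\ref{cor:iff}}

(i) Take $\bmu=(1/n,\ldots,1/n)$ and $\bl=(1,0,\ldots,0)$. By the law of large numbers, $P(\bmu;x)\to0$ for every $x$. But $P(\bl;x)=\Pr(X\le x)>0$ for large $x$.

(ii) Take $\bmu=(y,y,1-2y)$ and $\bl=(2y,0,1-2y)$. Let $\chi$ be a test function on $(x_*,\infty)$, with primitive $\Phi$. By \eqref{U} and Taylor's formula, as $y\to0$,
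\[
0\le\E\Phi(S_{\bl})-\E\Phi(S_{\bmu})=y^2\,\Var X\cdot\E\chi'(X)+o(y^2).
\]
So the law of $X$ has a non-positive distributional derivative on $(x_*,\infty)$.

(iii) Let $L_0=1$ and $L_k=8L_{k-1}^2$, and put
\[
f(x)=x^{-2}\sum_{k\ge1}c_k\one\{1<x<L_k\},\qquad c_k=ce^{-L_k},
\]
where $c$ is the normalizing constant. This law is $2$-decreasing beyond $1$ and has all moments finite. For $y\in[L_{k-1},L_k]$,
\[
\bar F(y):=\Pr(X>y)=\frac{C_k}{y}-D_k,\qquad C_k=\sum_{j\ge k}c_j,\qquad0<D_k\le\frac{C_k}{L_k}.
\]
Take $x=L_{k-1}$. Since $X\ge1$,
\begin{align*}
\Pr(X_1+X_2>2x)-\bar F(x)&\ge2\bar F(2x-1)-\bar F(2x-1)^2-\bar F(x)\\
&\ge\frac{C_k}{x^2}\Big(\frac12-\frac18-C_k\Big).
\end{align*}
This is positive for large $k$. So \eqref{U} fails for $(\frac12,\frac12)\prec(1,0)$ at arbitrarily large $x$.

(iv) Suppose that some $C>0$ works, and put $Y_i=X_i-m$. Append $k$ weights equal to $\sigma/\sqrt{k\Var X}$ to both $(1,1)$ and $(2,0)$, and let $k\to\infty$. By the central limit theorem, for every $\sigma>0$,
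\[
\E\Psi(2Y_1)\ge\E\Psi(Y_1+Y_2),\qquad\Psi(y)=\int_{-\infty}^{(y-2C)/\sigma}f_0 .
\]
Put $Z_\theta=(1+\theta)Y_1+(1-\theta)Y_2-2C$. By Taylor's formula, the last inequality reads
\[
\int_0^1(1-\theta)\,\E\big[A^2Z_\theta f_0(Z_\theta/\sigma)\big]\,d\theta\le0 .
\]
Since $Z_\theta\ge-2m-2C$ and $\E A^2<\infty$, the contribution of $\{Z_\theta<0\}$ is bounded uniformly in $\sigma$. Since $\E X^3=\infty$, the contribution of $\{Z_\theta>0\}$ increases to $\infty$ with $\sigma$, by monotone convergence. This is a contradiction, and Proposition~\ref{prop} is proved.

In Corollary~\ref{cor:iff}, necessity is part (i). Conversely, the function $y\mapsto e^{2y}f(e^y)$ is log-concave and has integral $\E X$. If this is finite, the function either vanishes eventually or has logarithmic slope eventually below some $-b<0$. In both cases $x^{2+b}f(x)$ is eventually non-increasing for some $b>0$, and Theorem~\ref{thm1} applies. \hfill$\blacksquare$

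\end{document}
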